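# Constrained Exploration in Grids of Unknown Size: Cutoffs for Optimality Preservation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a reinforcement-learning agent that explores an obstacle-free square grid while a finite automaton restricts its action sequences. Chen showed how to test, on a given grid, whether such a supervisor preserves optimality. We ask up to what size grids must be tested before the conclusion holds for all sizes. For supervisors with $m$ states we show that this cutoff lies between $\exp(c\,m\sqrt{\log\log m})$ and $\exp(C\,m\sqrt{\log m})$. Knowledge of the grid size can therefore be dispensed with, but testing every grid up to size $2^{O(m)}$ is not enough. In three dimensions the cutoff is at least a tower of twos of height $\Omega(m)$, and each further dimension raises the lower bound by one level of the Ackermann hierarchy. All lower bounds hold for supervisors that restrict a single action.

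**Keywords** *Constrained exploration, optimality preservation, cutoff, grid environment, counter programs*

## 1 Introduction

A supervisor in reinforcement learning disables actions according to what the agent has done so far. Chen [1] calls it *optimality-preserving* if every state-action pair outside the goal can still be visited. He characterizes this property by a condition on the specification language, called *coverage*, and checks it on the product of the supervisor and the environment.

A supervisor can be built without a model of the environment, but the check needs one. Chen identifies this as the key limitation of his method. We study a very mild relaxation: the environment is known to be the empty grid used in his examples, and only its size is unknown.

### 1.1 The cutoff problem

A supervisor that passes the check at one size may fail at another.

**Example 1.1.** Allow the action *left* only while the agent has taken at most $r$ *right* actions in total. This needs $r+1$ states. It preserves optimality in a grid with $r+1$ columns. In a grid with $r+2$ columns, the agent can never try *left* in the last column.

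Here the first failure appears at a size comparable to the number of states. The *cutoff problem* asks how late it can appear in general.

*Find the least $N_d(m)$ such that every $m$-state supervisor that preserves optimality in all $d$-dimensional grids of size at most $N_d(m)$ does so at every size.*

### 1.2 Literature survey

Automata are used to constrain learning agents in shielding [2], including recent work with uncertain or unknown dynamics [3, 4]. These works seek safety and good performance subject to the constraint. Coverage asks instead whether the unconstrained problem remains learnable.

A supervisor that reads only actions resembles a robot without sensors. David and Tiba [5] and Timperi, LaValle and LaValle [6] construct instruction sequences with which such a robot explores whole families of mazes. Their sequences may be chosen freely, whereas ours must belong to a given regular language.

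### 1.3 Novelty, key limitation, and application context

Our main result, Theorem 5.1, states that
$$\exp\big(c\,m\sqrt{\log\log m}\big)\;\le\; N_2(m)\;\le\;\exp\big(C\,m\sqrt{\log m}\big).$$
Theorem 3.1 shows that $N_3$ already has no elementary upper bound.

We know of no earlier bound on $N_d$. Two classical devices can be adapted to the plane through Lemma 3.1 below. Cycles of prime length [7] give a lower bound of $\exp(\Omega(\sqrt{m\log m}))$, and repeated weak doubling [8] gives $2^{\Omega(m)}$. Our lower bound exceeds both. Our upper bound shows that its exponent can be improved by at most a factor $O(\sqrt{\log m/\log\log m})$. We do not close this gap, and we prove no upper bound for $d\ge3$.

The results bear on the curriculum setting suggested in [1]. A teacher might validate a constraint on small grids and then reuse it on larger ones. The cutoff measures how much validation justifies that step.

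### 1.4 Related work

Without walls, the positions reached by a regular language form a semilinear set. Kopczyński [9] shows that such sets can be compared inside a bounded window, and our last step, a subdivision into cones, follows that line of argument.

Two-counter vector addition systems with states were analyzed by Hopcroft and Pansiot [8], Leroux and Sutre [10], and Blondin et al. [11]. We borrow the division of runs into interior and border parts from [10, 11], and Lemma 4.3 adapts the zigzag-free path schemes of [11]. Almagor et al. [12] study runs confined to a box, for two counters without states and for one counter with states. Our setting combines states, four walls, collisions and a varying size. It also requires much finer control of the periods than a polynomial bound on each one.

Lemma 4.1 is a deterministic form of Siegmund's duality between reflecting and absorbing barriers [13]. The nested loops in Section 3.3 are the weak computers of Mayr and Meyer [14].

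### 1.5 Organization

Section 2 fixes notation. Section 3 constructs supervisors that fail late. Section 4 describes the behavior of an arbitrary supervisor in the plane, and Section 5 derives the cutoff. Sections 6 and 7 discuss and summarize the results.

## 2 Preliminaries

We write $[\![i,j]\!]$ for an integer interval, $e_1,\dots,e_d$ for the unit vectors, $\mathbf 1$ for their sum, and $\|\cdot\|$ for the $\ell_1$-norm. An integer vector is *primitive* if its entries have greatest common divisor 1. Logarithms are natural.

For $d\ge2$ and $n\ge1$, the grid $\mathbf G_n^d$ of *size* $n$ has cells $[\![0,n]\!]^d$ and actions $\pm e_1,\dots,\pm e_d$. An action is added to the current cell, unless the result would leave the grid. In that case the agent stays in place, and we speak of a *collision*. The initial cell is $0$ and the goal is $n\mathbf 1$. We put $\mathbf G_n=\mathbf G_n^2$. With the second axis pointing down, $\mathbf G_3$ is the $4\times4$ environment of [1, Section 5.4].

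A *supervisor* is a deterministic finite automaton $\mathbf H$ over these actions, with a partial transition function and all states marked. Its language $L(\mathbf H)$ consists of the strings it can read. A pair $(q,u)$ is a *state of* $\mathbf H\|\mathbf G_n^d$ if some string takes $\mathbf H$ to $q$ and the agent to $u$.

**Definition 2.1** ([1, Definition 5.3]). $\mathbf H$ *covers* $\mathbf G_n^d$ if, for every cell $u$ other than the goal and every action $a$, some string $l$ leads from $0$ to $u$ and satisfies $la\in L(\mathbf H)$.

Equivalently, $a$ is enabled at $q$ for some state $(q,u)$ of the product. Coverage is the criterion for optimality preservation in [1, Theorem 5.1].

**Definition 2.2.** Let $f(\mathbf H)$ be the least $n$ for which $\mathbf H$ does not cover $\mathbf G_n^d$, or $\infty$ if there is none. The *cutoff* $N_d(m)$ is the largest finite value of $f(\mathbf H)$ among supervisors with at most $m$ states.

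Finally, let $A_1(t)=2t$, and let $A_{k+1}(t)$ be the result of applying $A_k$ to $1$ a total of $t$ times. Thus $A_2(t)=2^t$, and $A_3(t)$ is a tower of $t$ twos.

## 3 Supervisors That Fail Late

### 3.1 Realization of counter programs as supervisors

A *counter program* is a finite directed graph with an initial vertex, some final vertices, and edge labels in $\{0,\pm e_1,\dots,\pm e_d\}$. Its *size* is the number of vertices and edges. A *run* is a walk from the initial vertex whose partial sums stay in $\mathbb N_0^d$. A run that ends at a final vertex *outputs* its sum $v$. It is *tight* if no coordinate of a partial sum exceeds $\|v\|_\infty$.

A supervisor cannot see the counters, so it cannot prevent collisions. The next lemma makes every collision leave a permanent trace in the position.

**Lemma 3.1.** Suppose that a program of size $t$ outputs every $v\in\mathbb N_0^d$ with $\|v\|_\infty<T$ by a tight run, and that some vector of $\mathbb N_0^d$ is not an output. Then there is a supervisor $\mathbf H$ with $O_d(t)$ states that disables only $-e_1$ and satisfies $T<f(\mathbf H)<\infty$.

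**Proof:** Using edges labeled $0$, we may assume that every vertex has at most two outgoing edges, and that there is one final vertex, with no outgoing edge. Encode the $j$th edge out of a vertex, with label $a$, by
$$(e_j)^4(-e_j)^4a^4,$$
omitting $a^4$ if $a=0$. Let $K_1$ consist of the strings
$$(-e_2)\,(e_1\cdots e_d)^2\;w\;(e_1\cdots e_d)^5,$$
where $w$ encodes a walk from the initial to the final vertex.

Call a vector *special* if it equals $4v+7\cdot\mathbf 1$ with $v\in\mathbb N_0^d$. Let $K_2$ consist of the strings over $\{e_1,\dots,e_d\}$ whose sum is not special.

The language $K=K_1\cup K_2$ has a complete deterministic automaton with $O(t+8^d)$ states. Delete transitions so that $-e_1$ is enabled after $l$ exactly when $l\in K$ or $l(-e_1)$ is a prefix of a string in $K$. Keep all other transitions. This defines $\mathbf H$.

Let $n\le T$. Strings of positive actions reach every cell, and so they cover every pair except possibly $(u,-e_1)$ with $u$ special. If $u=4v+7\cdot\mathbf 1$ lies in the grid, then $v$ has a tight run. During its encoding, counter vector $x$ corresponds to cell $4x+2\cdot\mathbf 1$, and all coordinates stay in $[\![2,4\|v\|_\infty+6]\!]$. The resulting string of $K_1$ therefore ends at $u$. Hence $f(\mathbf H)>T$.

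Now let $v$ be a vector that is not an output. Put $u=4v+7\cdot\mathbf 1$, and take $n>\|u\|_\infty$ divisible by 4. Suppose that $l$ leads to $u$ and that $l(-e_1)\in L(\mathbf H)$.

If $l\in K_2$, there was no collision, since no coordinate of $u$ equals $n$. Then the sum of $l$ is special, a contradiction. So $l$ is a prefix of a string in $K_1$.

The part $w$ of that string consists of blocks of four equal actions. Between blocks, a coordinate is $2$ modulo $4$ until its first collision within $w$, and $0$ modulo $4$ from then on. During a block at most one coordinate is odd, whereas all coordinates of $u$ are odd. Since $-e_1$ occurs only inside blocks, $l$ must be the whole string.

The final suffix causes no collision, again because no coordinate of $u$ equals $n$. So $w$ ends at $4v+2\cdot\mathbf 1$. Thus $w$ causes no collision, and it encodes a run with output $v$, a contradiction. $\Box$

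### 3.2 The plane

A cycle whose length is a prime $p$ costs $p$ states. In the plane, two cycles of length $O(\sqrt p)$ can generate a lattice of index $p$, and one cycle can serve in many pairs. To pass the exponential barrier, we choose the cycles so that their determinants have no small prime factors.

**Lemma 3.2.** For every large integer $s$ there are sets $U,V\subset\mathbb N_0^2$, each with $O(s/\sqrt{\log\log s})$ elements, with the following properties.

1. Every $u\in U$ satisfies $s\le u_1\le2s$ and $u_2\le s/2$. Every $v\in V$ satisfies $v_1<2s$ and $4s\le v_2\le17s$.
2. Call $(u,v)\in U\times V$ *admissible* if $v_1<u_1$. The product $P$ of the distinct primes $p\ge8s^2$ that equal $\det(u,v)$ for an admissible pair is at least $\exp(s^2/30)$.

**Proof:** Let $W$ be the product of the primes up to $(\log s)/4$, and let $\rho$ be the density of the integers coprime to $W$. Chebyshev's bound gives $W\le\sqrt s$. Mertens' theorem gives $\rho=\Theta(1/\log\log s)$. Put $k=\lceil s\sqrt\rho\,\rceil$.

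There are more than $s$ vectors $u$ such that $u_1\in[s,2s]$ is prime and $u_2\in[1,s/2]$ is divisible by $W$. Let $U$ consist of any $k$ of them. Put
$$V_0=\{v\in\mathbb N_0^2:\ v_1<2s,\ 4s\le v_2\le17s,\ \gcd(v_2,W)=1\}.$$
Then $|V_0|\le28s^2\rho\le28k^2$.

Fix a prime $p\in[8s^2,16s^2]$. For each $u\in U$, choose $v_1\in[\![0,u_1-1]\!]$ with $u_1\mid p+u_2v_1$, and put $v_2=(p+u_2v_1)/u_1$. Then $\det(u,v)=p$ and $4s\le v_2\le17s$. Also $u_1v_2\equiv p\pmod W$, so $v\in V_0$.

These $k$ vectors $v$ are distinct. Indeed, each is primitive, since the greatest common divisor of its entries divides $p$ and is less than $p$. If $u$ and $u'$ gave the same $v$, then $u-u'$ would be an integer multiple of $v$. Since $|u_2-u_2'|<v_2$, this forces $u=u'$.

Form $V$ from $k$ independent uniform samples of $V_0$. The prime $p$ then divides $P$ with probability at least
$$1-\Big(1-\frac1{28k}\Big)^k\ge1-e^{-1/28}>\frac1{30}.$$
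By the prime number theorem, the sum of $\log p$ over our range exceeds $s^2$. So the expectation of $\log P$ is at least $s^2/30$. $\Box$

**Proposition 3.1.** There is $c>0$ such that $N_2(m)\ge\exp(c\,m\sqrt{\log\log m})$ for all large $m$.

**Proof:** We build a program with two branches. It has only nonnegative labels, so every run is tight.

The first branch outputs exactly the vectors off the diagonal and the vectors $(t,t)$ with $t<34s$. It has size $O(s)$.

The second branch chooses an admissible pair $(u,v)$ and outputs any vector
$$iu+jv+z,\qquad i,j\in\mathbb N_0,\quad z\in X\setminus\{0\},\quad X=[\![0,u_1-1]\!]\times[\![0,v_2-1]\!].$$
Each $u$ has one gadget of size $O(s)$ that adds $iu+(z_1,0)$. Each $v$ has one that adds $jv+(0,z_2)$. The gadgets are joined by a path with zero labels through vertices numbered $2s,2s-1,\dots,1$. The gadget for $u$ leads to vertex $u_1$, and the gadget for $v$ is entered from vertex $v_1+1$. This enforces admissibility. Doubling the graph records whether $z\ne0$. The total size is $O(s^2/\sqrt{\log\log s})$.

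Fix an admissible pair and put $\Lambda=\mathbb Zu+\mathbb Zv$. We need two facts.

*First, $X\cap\Lambda=\{0\}$.* Suppose that $z=iu+jv$ is a nonzero point of $X$. If $i,j\ge0$, then $z_1\ge u_1$ or $z_2\ge v_2$. If $i,j\le0$, a coordinate is negative. If $i>0>j$, then $z_2\ge0$ and $u_2<v_2$ give $i>|j|$, and then $v_1<u_1$ gives $z_1\ge u_1$. The case $j>0>i$ is symmetric. Each case contradicts $z\in X$.

*Second, $X$ meets every coset of $\Lambda$ in $\mathbb Z^2$.* Among the points of the coset with $z_1\ge0$ and $z_2<v_2$, choose one that minimizes $z_1-z_2$. If $z_1\ge u_1$, then $z-u$ would be better. If $z_2<0$, then $z+v$ would be better. Hence $z\in X$.

Let $t\ge34s$ and $z\in X$. Then $(t,t)-z$ has positive entries and slope between $1/2$ and $2$, so it lies in the real cone spanned by $u$ and $v$. By the two facts, the pair $(u,v)$ outputs $(t,t)$ if and only if $(t,t)\notin\Lambda$.

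The vectors that are not outputs are therefore the $(t,t)$ with $t\ge34s$ that lie in all these lattices. One exists: take $t$ to be the product of all their determinants. Moreover, $(t,t)\in\Lambda$ implies $\det(u,v)\mid t(u_1-u_2)$. Since $0<u_1-u_2<8s^2$, every such $t$ is divisible by $P$.

Lemma 3.1 now applies with $T=P\ge\exp(s^2/30)$. A budget of $m$ states allows $s^2=\Omega(m\sqrt{\log\log m})$. $\Box$

### 3.3 Higher dimensions

**Theorem 3.1.** For every $d\ge3$ there is $c_d>0$ such that $N_d(m)\ge A_d(\lfloor c_dm\rfloor)$ for all large $m$.

**Proof:** Write programs as regular expressions over the labels, and define
$$P_1=\big((-e_2)\,e_1e_1\big)^*\big((-e_1)\,e_2\big)^*,$$
$$P_k=e_k\,\big((-e_{k+1})\,P_{k-1}\big)^*\big((-e_k)\,e_{k+1}\big)^*\qquad(k\ge2).$$
By induction, $P_k$ can transform the counter vector $re_{k+1}$ into $A_k(r)e_{k+1}$. So the program $e_d(P_{d-1})^t$, of size $O_d(t)$, can reach $A_d(t)e_d$.

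Every loop decreases a counter that its body never increases. There is thus no infinite run, and by König's lemma there are finitely many runs.

Add a new vertex, the only final one, with a zero edge from every old vertex. At the new vertex, allow the program repeatedly to discard a unit from any counter or to move a unit to the first counter. These operations do not increase the sum of the counters, so the set of outputs is finite.

For $r\le A_d(t)$, the vector $re_1$ has a tight run. Follow the run to $A_d(t)e_d$ until some counter first equals $r$. Then empty the other counters and move that one to the first counter.

Finally, add a branch with nonnegative labels that outputs exactly the vectors off the first axis. Lemma 3.1 applies with $T=A_d(t)$. $\Box$

**Remark 3.1.** The failure affects what can be learned. Take any discount factor in $(0,1)$. Put reward $+1$ or $-1$ on the uncovered pair $(u,-e_1)$ and reward $0$ elsewhere. The supervised agent receives the same data in both cases. Yet $-e_1$ is the only optimal action at $u$ in the first case, and is not optimal in the second.

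## 4 Constrained Behavior in the Plane

Fix a supervisor $\mathbf H$ with $m\ge3$ states, let $d=2$, and write $Q_n=[0,n]^2$. From now on all implied constants are absolute and computable.

### 4.1 Removing collisions

We read strings backwards and record the cells from which the remaining suffix leads to the target. In each coordinate this set is an interval. We describe it by a *mode* and a number $x\in[\![0,n]\!]$:
$$I(=,x)=\{x\},\quad I(\le,x)=[\![0,x]\!],\quad I(\ge,x)=[\![x,n]\!],\quad I(*,x)=[\![0,n]\!].$$

The *backward graph* has $16m$ vertices $(q,\tau_1,\tau_2)$, where $q$ is a state of $\mathbf H$ and $\tau_1,\tau_2$ are modes. It has two kinds of edges, each with an *effect* in $\mathbb Z^2$.

- A transition of $\mathbf H$ from $q'$ to $q$ on $a=\pm e_i$ gives an edge from $(q,\tau_1,\tau_2)$ to $(q',\tau_1,\tau_2)$. Its effect is $0$ if $\tau_i=*$, and $-a$ otherwise.
- A *switch* has effect $0$ and changes one mode $\tau_i$. The switches from $=$ to $\le$ and from $\ge$ to $*$ have the guard $x_i=0$. The switches from $=$ to $\ge$ and from $\le$ to $*$ have the guard $x_i=n$.

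An *$n$-run* is a walk together with an integer starting position, such that the positions obtained by adding the effects stay in $Q_n$ and satisfy the guards. A *configuration* is a vertex together with a position. A *witness* for $(n,q,u)$ is an $n$-run from $(q,=,=)$ at position $u$ to a vertex $(q^\circ,\tau_1,\tau_2)$, where $q^\circ$ is the initial state and $\tau_1,\tau_2\in\{\le,*\}$.

**Lemma 4.1.** The pair $(q,u)$ is a state of $\mathbf H\|\mathbf G_n$ if and only if $(n,q,u)$ has a witness.

**Proof:** Associate the set $I(\tau_1,x_1)\times I(\tau_2,x_2)$ with each configuration. A switch leaves this set unchanged. An edge for action $a$ replaces it by a subset of its preimage under $a$. In a witness the first set is $\{u\}$ and the last contains $0$. This proves the IF case.

Conversely, read backwards a string that leads to $(q,u)$. Make all available switches before each step and at the end. Each coordinate then has mode $=$ with $0<x<n$, mode $\le$ with $x<n$, mode $\ge$ with $x>0$, or mode $*$.

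In the first three cases, the preimage of $I(\tau,x)$ under a move $\epsilon=\pm1$ is $I(\tau,x-\epsilon)$ if $x-\epsilon\in[\![0,n]\!]$, and is empty otherwise. In the fourth case it is the whole interval. The preimages of $u$ under the suffixes of our string are nonempty, so the run follows them exactly. The last one contains $0$, so its modes are $\le$ or $*$. $\Box$

### 4.2 Walks within a component

Let $Z$ be a strongly connected component of the backward graph, with $s=s_Z$ vertices. It contains no switch. We will often use the bound
$$\prod_Z s_Z\le e^{16m}.\tag{1}$$

Let $C_Z$ be the real cone generated by the effects of the simple cycles of $Z$. A *boundary cycle* is a simple cycle whose effect is nonzero and lies on the boundary of $C_Z$ in $\mathbb R^2$. That boundary contains at most two rays from the origin, and each contains the effect of a boundary cycle. Let $D_Z$ be the set of primitive vectors on these rays. Then $|D_Z|\le2$, and $\|p\|\le s$ for $p\in D_Z$.

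**Lemma 4.2.** Let $w$ be an integer vector in the interior of $C_Z$ with $\|w\|\le2s$. Some closed walk through all vertices of $Z$ has length polynomial in $s$ and effect $gw$, where $g\in[\![1,s^5]\!]$.

**Proof:** Take a closed walk $\theta$ through all vertices, of length at most $s^2$, and let $h$ be its effect. The cone is defined by inequalities of the form $\pm\det(p,\cdot)\ge0$ with $p\in D_Z$. Each of these forms is at least $1$ at $w$ and at most $s^3$ at $h$. Hence $s^3w-h\in C_Z$.

By Carathéodory's theorem and Cramer's rule, there is $j\in[\![1,s^2]\!]$ such that $j(s^3w-h)$ is a nonnegative integer combination of at most two cycle effects, with polynomially bounded coefficients. Splice these cycles into $\theta^j$. $\Box$

For each $e\in\{\pm e_1,\pm e_2\}$ in the interior of $C_Z$, fix such a walk, with effect $g_{Z,e}\,e$. We call it an *axis walk*. A closed walk may be started at any of its vertices.

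**Lemma 4.3.** There is an integer $b=m^{O(1)}$ such that every walk in a component has the same ends and effect as a walk
$$\alpha_0\,c_1^{k_1}\,\alpha_1\,c_2^{k_2}\,\alpha_2,\qquad|\alpha_0c_1\alpha_1c_2\alpha_2|\le b.$$
Here each $c_i$ is empty, a boundary cycle or an axis walk, and the effects of $c_1$ and $c_2$ lie in a common closed quadrant.

**Proof:** Cut the walk at the first visit to each vertex and erase cycles within the pieces. This leaves a walk $\alpha$ of length at most $s^2$ with the same ends and vertices, together with a multiset of simple cycles. Discard the cycles of effect zero. Replace cycles with equal effects by copies of one representative, so that $O(s^2)$ different cycles remain. Call one *frequent* if it occurs at least $2s^5$ times. Splice all the others into $\alpha$.

Suppose that two frequent cycles, possibly equal, have total effect $w$ in the interior of $C_Z$. Take $g$ from Lemma 4.2, remove $g$ copies of each, and splice the walk of that lemma into $\alpha$. Now $\alpha$ visits all of $Z$. Put $C'=C_Z$.

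If there are no such cycles, then all frequent cycles are boundary cycles. Their effects are collinear, because two independent vectors of $C_Z$ have their sum in its interior. In this case let $C'$ be the cone generated by these effects.

In both cases, the intersection of $C'$ with any closed quadrant is generated by at most two independent effects of boundary cycles or axis walks that meet $\alpha$. In the first case this holds because an extreme ray of the intersection is either a boundary ray of $C_Z$ or an axis ray in its interior.

For each quadrant, take the absolute determinant of its two generators, or the norm of its single generator, or $1$ if it has none. Let $J$ be the product of these four numbers. It is polynomial in $s$. Every vector of $C'\cap J\mathbb Z^2$ is a nonnegative integer combination of the generators for one quadrant.

Reduce the multiplicity of each frequent cycle modulo $J$, and splice the remaining copies into $\alpha$. The effect removed lies in $C'\cap J\mathbb Z^2$, so two powers $c_1^{k_1}$ and $c_2^{k_2}$ restore it. $\Box$

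### 4.3 Ports and sketches

Enlarge $b$ so that it also bounds the length of every axis walk. Put
$$\beta=16m(3b+1),\qquad R=4b^2\beta,\qquad M_0=R\cdot\operatorname{lcm}(1,\dots,16m)\cdot\prod_{Z,e}g_{Z,e}.$$
By (1) and Chebyshev's bound $\operatorname{lcm}(1,\dots,t)=e^{O(t)}$, we have $M_0=e^{O(m)}$.

**Definition 4.1.** Let $p$ be primitive or zero. A configuration of an $n$-run is a *port* with direction $p$ if some closed walk at its vertex has effect $M_0p$ and, started at its position, stays in $Q_n+[0,M_0]p$.

Every configuration is a port with direction $0$. Also, suppose that a closed walk of effect $gp$, with $g\mid M_0$, can be executed from a configuration inside $Q_n$. Repeating it shows that the configuration is a port with direction $p$.

**Definition 4.2.** A *sketch* of an $n$-run from position $x$ to position $x'$ consists of points $x=z_0,z_1,\dots,z_k=x'$ in $Q_n$ and ports with directions $p_1,\dots,p_k$, occurring in this order on the run, such that
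$$\|z_i-z_{i-1}-\lambda_ip_i\|\le3R\quad\text{for some real }\lambda_i\ge0.$$
We call the step from $z_{i-1}$ to $z_i$ a *link*.

**Lemma 4.4.** Every $n$-run within $Z$ can be replaced by an $n$-run with the same first and last configurations that has a sketch with at most six links. Each direction is $0$ or one of $\pm e_1,\pm e_2$, except for at most two that belong to $D_Z$.

**Proof:** Cut the run at its first and last visits to $[3b,n-3b]^2$, if there are any. This gives at most one *inner part*, whose ends lie in that square, and at most two *border parts*, which stay within distance $3b$ of the boundary of $Q_n$. We give each part two links.

*Inner part.* Let its end positions be $x$ and $x'$. Replace its walk using Lemma 4.3, and let $h_i$ be the effect of $c_i$. The point $y=x+k_1h_1+k_2h_2$ is within distance $b$ of $x'$. Since $h_1$ and $h_2$ share a quadrant, every position is within distance $b$ of the axis-parallel rectangle spanned by $x$ and $y$. So the new run stays in $[b,n-b]^2$.

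Each $c_i$ can therefore be executed inside $Q_n$ from the start of its block. If it is nonempty, its effect is $gp$ with $p$ primitive and $g\mid M_0$. This gives the two ports. The points of the sketch are $x$, $x+k_1h_1$ and $x'$.

*Border part.* We claim that if the first coordinate increases by more than $3R$ over this part, then the part has a port with direction $e_1$.

There is a subrun whose first coordinate stays in $[R,n-R]$ and increases by more than $R$. Since $n>3R$, the subrun stays near a single horizontal side. By symmetry, assume that its second coordinate, the *height*, stays in $[0,3b]$.

Regard the subrun as a walk on the at most $\beta$ pairs (vertex, height). It decomposes into a simple path and simple cycles. Since $R\ge\beta$, one of these cycles $c$ has effect $ge_1$ with $1\le g\le\beta$. Every pair on $c$ occurs in the subrun, and $c$ can be executed inside $Q_n$ from any such occurrence.

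If $c$ repeats no vertex of $Z$, then $g\le16m$, and we have a port.

Otherwise write $c=c'c''$, where $c'$ leads from a vertex at height $h$ to the same vertex at height $h'>h$. The effects of $c'$ and $c''$ are independent and sum to $ge_1$. So $e_1$ is in the interior of $C_Z$. Let $\theta$ be its axis walk, with effect $g_0e_1$, and note that $g_0\le b$. Put
$$j=bg_0,\qquad k=M_0/g_0-bg\ge0.$$
The closed walk $(c')^j\theta^k(c'')^j$ has effect $M_0e_1$.

Start this walk at an occurrence of the lower pair, with position $x$. Each copy of $c'$ starts at height at least $h$. Each copy of $\theta$ starts at height at least $b$. Each copy of $c''$ starts at height at least $h'$. So the height is never negative.

Moreover, every position is within distance $j\beta+b\le R-3b$ of the segment $x+[0,M_0]e_1$. Since $x\in[R,n-R]\times[0,3b]$, the walk stays in $Q_n+[0,M_0]e_1$. This proves the claim.

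The same argument applies to the other three axis directions. Join the ends of the border part by one horizontal and one vertical link, taken in the order of their ports. For a link of length at most $3R$, use direction $0$. The intermediate point lies in $Q_n$. $\Box$

## 5 Optimality Preservation at All Sizes

### 5.1 Enlarging the grid

We will enlarge a run by inserting closed walks at its ports. The numbers of insertions must be integers, so we need to control denominators. A *face* of a square is a corner, a side or the whole square.

**Lemma 5.1.** Let $\nu\ge1$ be an integer and $w\in Q_\nu$ an integer point. Let $F_1,\dots,F_k$ be faces of $Q_\nu$, and let $p_1,\dots,p_k$ be primitive or zero. Suppose that the system
$$y_0=w,\qquad y_i\in F_i,\qquad y_i-y_{i-1}=\mu_ip_i,\qquad\mu_i\ge0\qquad(1\le i\le k)\tag{2}$$
has a real solution. Then it has a solution with $E\Delta\mu_i\in\mathbb N_0$ for all $i$. Here $E$ is the product of the absolute values of the nonzero entries of $p_1,\dots,p_k$, and $\Delta$ is the least common multiple of the nonzero determinants of pairs from $\{e_1,e_2,p_1,\dots,p_k\}$.

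The proof is in Appendix A. The point is that the determinants enter only once, through their least common multiple, however long the chain is.

Let $E_{\mathbf H}$ be the product, over all $Z$ and all $p\in D_Z$, of the squares of the nonzero entries of $p$. By (1), $E_{\mathbf H}=e^{O(m)}$. Let $\Delta_{\mathbf H}$ be the least common multiple of the nonzero determinants of pairs from $D=\{e_1,e_2\}\cup\bigcup_ZD_Z$. Put
$$M=M_0E_{\mathbf H}\Delta_{\mathbf H}.$$

**Lemma 5.2.** $M=\exp(O(m\sqrt{\log m}))$.

**Proof:** We have $\sum_{p\in D}\|p\|\le32m+2$, so the absolute values of the determinants sum to $O(m^2)$. Put $T=m\sqrt{\log m}$. The values up to $T$ have least common multiple $e^{O(T)}$. A value $x>T$ satisfies $\log x\le x(\log T)/T$. Hence
$$\log\Delta_{\mathbf H}=O\Big(T+\frac{m^2\log T}{T}\Big)=O\big(m\sqrt{\log m}\big).\qquad\Box$$

Let $\Phi_K$ be the set of linear forms on $\mathbb R^3$ with coefficients in $[\![-K,K]\!]$.

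**Proposition 5.1.** There is an integer $K\ge2$, with $K=e^{O(m)}$, for which the following holds. Let $(q,u)$ be a state of $\mathbf H\|\mathbf G_n$. Let $r=(\nu,w)$ be an integer vector with $\nu\ge1$ and $w\in Q_\nu$. Suppose that
$$\varphi(r)>0\ \Longrightarrow\ \varphi(n,u)>K\qquad\text{for all }\varphi\in\Phi_K.\tag{3}$$
Then $(q,u+Mw)$ is a state of $\mathbf H\|\mathbf G_{n+M\nu}$.

**Proof:** Take a witness for $(n,q,u)$. It spends at most one contiguous stretch in each component. Apply Lemma 4.4 to each stretch. For each edge between components, add a link of direction $0$ whose port is at the start of that edge. We obtain a witness with a sketch $z_0=u,z_1,\dots,z_k$, where $k=O(m)$.

If link $i$ comes from a switch, let $F_i$ be the side of $Q_\nu$ named by its guard. Otherwise let $F_i=Q_\nu$. Write the resulting system (2) as $A\xi\ge Lr$, where $\xi$ lists the unknowns. The integer matrices $A$ and $L$ do not depend on $r$, and $L$ has entries in $\{0,\pm1\}$.

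The matrix $A$ has $O(m)$ rows and columns. The column of a coordinate of $y_i$ has norm $O(1)$, and the column of $\mu_i$ has norm $O(1+\|p_i\|)$. By (1) and Hadamard's inequality, every minor of $A$ has absolute value at most $e^{O(m)}$. By Cramer's rule, the cone $\{\eta\ge0:\eta^{\mathsf T}A=0\}$ is therefore generated by integer vectors of norm at most $e^{O(m)}$.

By Farkas' lemma, (2) is solvable if and only if $\eta^{\mathsf T}Lr\le0$ for all these generators. For the parameters $(n,u)$, the sketch satisfies every inequality of the system up to an error of $3R$. Therefore
$$\eta^{\mathsf T}L(n,u)\le3R\|\eta\|.$$
Choose $K=e^{O(m)}$, independently of the witness, to bound all the numbers $3R\|\eta\|$. Each form $\eta^{\mathsf T}L$ then belongs to $\Phi_K$, and (3) gives $\eta^{\mathsf T}Lr\le0$. So (2) is solvable.

Apply Lemma 5.1. By Lemma 4.4, its numbers $E$ and $\Delta$ divide $E_{\mathbf H}$ and $\Delta_{\mathbf H}$. At port $i$, insert $E_{\mathbf H}\Delta_{\mathbf H}\mu_i$ copies of the closed walk of that port. Their total effect is $M(y_i-y_{i-1})$. Start the new run at $u+Mw$.

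After insertion $i$, the old run is shifted by $My_i$. During insertion $i$, the position stays in $Q_n+M[y_{i-1},y_i]$. All positions thus lie in $Q_n+Q_{M\nu}=Q_{n+M\nu}$.

At a switch, the old position and the shift lie on corresponding sides of their squares, so the guard holds. The inserted walks contain no switches. We have a witness for $(n+M\nu,q,u+Mw)$, and Lemma 4.1 completes the proof. $\Box$

### 5.2 The cutoff in the plane

**Theorem 5.1.** There are constants $c,C>0$ such that, for all large $m$,
$$\exp\big(c\,m\sqrt{\log\log m}\big)\le N_2(m)\le\exp\big(C\,m\sqrt{\log m}\big).$$

**Proof:** The lower bound is Proposition 3.1. For the upper bound, let $n=f(\mathbf H)$ be finite, and let $(u,a)$ be an uncovered pair of $\mathbf G_n$. By Lemma 5.2 it suffices to show that $n\le6K^2(M+K)$. Suppose otherwise, and put
$$v=(n,u),\qquad\mathcal C=\{r\in\mathbb R^3:\ \varphi(r)\ge0\text{ for all }\varphi\in\Phi_K\text{ with }\varphi(v)\ge0\}.$$

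Every $(\nu,w)\in\mathcal C$ satisfies $0\le w_1,w_2\le\nu$, so this cone is pointed. Each extreme ray is generated by a cross product of two coefficient vectors. That generator is an integer vector with first coordinate in $[\![1,2K^2]\!]$.

By Carathéodory's theorem, $v=\sum_jt_jr_j$ for at most three such generators, with $t_j\ge0$. One coefficient, say $t_1$, exceeds $M+K$. Put
$$v'=(n',u')=v-Mr_1.$$
This is an integer point of $\mathcal C$ with $1\le n'<n$.

Let $\varphi\in\Phi_K$ satisfy $\varphi(r_1)>0$. Then $\varphi(v)>0$, since otherwise $-\varphi$ would be nonnegative on $\mathcal C$. So $\varphi$ is nonnegative on $\mathcal C$, and
$$\varphi(v')\ge(t_1-M)\varphi(r_1)>K.\tag{4}$$

The cell $u'$ is not the goal of $\mathbf G_{n'}$. To see this, consider $\varphi_0(\nu,w)=2\nu-w_1-w_2$, which is nonnegative on $\mathcal C$ and vanishes at every goal. If $\varphi_0(r_1)=0$, then $\varphi_0(v')=\varphi_0(v)>0$. Otherwise (4) gives $\varphi_0(v')>0$.

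By the minimality of $n$, there is a state $(q,u')$ of $\mathbf H\|\mathbf G_{n'}$ with $a$ enabled at $q$. By (4), Proposition 5.1 applies to this state and $r_1$. It shows that $(q,u)$ is a state of $\mathbf H\|\mathbf G_n$. So $(u,a)$ is covered, a contradiction. $\Box$

## 6 Discussion

Theorem 5.1 turns the product test of [1] into a decision procedure for all planar square grids at once: run it at every size up to the cutoff. The lower bound shows that no exponential range of sizes suffices. It does not rule out faster methods that analyze the supervisor symbolically.

The remaining gap has a single source. Every factor in the upper bound is at most $e^{O(m)}$ except $\Delta_{\mathbf H}$. A better bound on the least common multiple of the determinants of plane vectors with total norm $O(m)$ would therefore improve the theorem directly.

We have used Chen's definition of coverage, in which a string may pass through the goal. One might instead stop every string at the goal. Our lower bounds hold for that variant too, because the covering strings in Lemma 3.1 do not visit the goal before their last action. The upper bound is proved only for Chen's definition.

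## 7 Conclusion

We have bounded how long an $m$-state supervisor can preserve optimality in growing empty grids before it first fails. In the plane the answer is superexponential in $m$, and we have determined its logarithm up to a factor $O(\sqrt{\log m/\log\log m})$. In three or more dimensions, no elementary range of test sizes certifies optimality preservation for all grids.

## Appendix A: Proof of Lemma 5.1

The feasible tuples $(y_0,\dots,y_k)$ form a nonempty polytope. Choose an extreme point. Whenever $y_i=y_{i-1}$, set $\mu_i=0$, merge the two points and intersect their constraints. The result is an extreme point for the shorter chain. So we may assume that every $\mu_i$ is positive and every $p_i$ is nonzero.

Put $T_0=\{0\}$. For $i\ge1$, let $T_i$ be the linear space parallel to the smallest face of $Q_\nu$ containing $y_i$. A *perturbation* of a consecutive subchain is a choice of $\delta_i\in T_i$ such that $\det(p_i,\delta_{i-1})=\det(p_i,\delta_i)$ on each of its links. The whole chain has no nonzero perturbation, since a small multiple of one could be both added and subtracted.

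Call link $i$ *left-rigid* if every perturbation of $y_0,\dots,y_{i-1}$ has $\det(p_i,\delta_{i-1})=0$. Call it *right-rigid* if every perturbation of $y_i,\dots,y_k$ has $\det(p_i,\delta_i)=0$. Every link is rigid on at least one side. Otherwise two perturbations could be scaled to agree on that link and then joined.

Put $\ell_i=\det(p_i,y_{i-1})=\det(p_i,y_i)$. Let $E_i$ be the product of the absolute values of the nonzero entries of $p_1,\dots,p_{i-1}$. We show by induction that $E_i\ell_i\in\mathbb Z$ whenever link $i$ is left-rigid.

Suppose first that $\det(p_i,\cdot)$ vanishes on $T_{i-1}$. Then $y_{i-1}$ is $w$, a corner, or a point on a side parallel to $p_i$. In each case $\ell_i$ is an integer.

Otherwise $i\ge2$, and some $\delta\in T_{i-1}$ has $\det(p_i,\delta)\ne0$. No such $\delta$ extends to a perturbation of $y_0,\dots,y_{i-1}$. It follows that link $i-1$ is left-rigid, and that $\det(p_{i-1},\delta)\ne0$ for every such $\delta$. There are two cases.

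- If $T_{i-1}=\mathbb R^2$, considering $\delta=p_{i-1}$ shows that $p_i=\pm p_{i-1}$. Hence $\ell_i=\pm\ell_{i-1}$.
- If $T_{i-1}$ is an axis, then one coordinate of $y_{i-1}$ is $0$ or $\nu$, and $p_{i-1}$ is not parallel to that side. Up to sign, the other coordinate is obtained from $\ell_{i-1}$ by adding an integer and dividing by a nonzero entry of $p_{i-1}$.

In both cases the induction hypothesis gives $E_i\ell_i\in\mathbb Z$.

The same induction from the other end handles right-rigid links. For its base, note that link $k$ is right-rigid only if $\det(p_k,\cdot)$ vanishes on $T_k$. Thus $E\ell_i\in\mathbb Z$ for every $i$.

Finally, no point $y_i$ with $i\ge1$ can be perturbed alone. It is therefore determined by two independent equations coming from its incident links and the sides containing it. Each equation has the form $\det(p,y_i)=\ell$, with $p\in\{e_1,e_2,p_1,\dots,p_k\}$ and $E\ell\in\mathbb Z$. Cramer's rule gives $E\Delta y_i\in\mathbb Z^2$. Since $p_i$ is primitive, $E\Delta\mu_i$ is an integer. $\Box$
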